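# The Exact Complexity of Cost-Aware Learning of Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long it takes to find a cheapest set of at most $m$ interventions that orients a chordal essential graph of chromatic number $\chi$. We define an explicit count $N(m,\chi)$ and solve the problem in time $N(m,\chi)$, up to a polynomial factor. We then prove that the exponent is optimal under the Strong Exponential Time Hypothesis. When $m$ is as small as possible, the optimal running time is $(\log\chi)^{(1/2+o(1))\chi}$, even on interval graphs with unit costs. It drops to $2^{\Theta(\chi)}$ when $m$ is larger by a constant factor. Finally, we prove without any hypothesis that exact linear programs for the problem need $N(m,\chi)^{1-o(1)}$ inequalities, which is also tight.

## 1 Introduction

Observational data determine a causal graph only up to its essential graph. The remaining edges must be oriented by experiments, and some variables cost far more to manipulate than others. Kocaoglu et al. [11] therefore asked for the cheapest collection of at most $m$ nonadaptive interventions that is certain to orient every edge.

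Lindgren, Kocaoglu, Dimakis, and Vishwanath [15] proved this problem NP-hard, even on interval graphs with unit weights. They also gave a $(2+\varepsilon)$-approximation on $n$-vertex graphs when $m\ge\log\chi+\log\log n+5$. For exact solutions they point to integer programming, and to a dynamic program with running time $O(2^{m\Delta}n)$, where $\Delta$ is the maximum degree. Their hardness theorem does not say how far either method can be improved. For example, it leaves open a running time of $2^{O(\Delta)}\mathrm{poly}(n)$.

We show that one quantity, $N=N(m,\chi)$, governs both methods. It grows as follows.

| Number of interventions $m$ | $N(m,\chi)$ |
|---|---|
| $\log\chi+O(\log\log\chi)$ | $(\log\chi)^{(1/2+o(1))\chi}$ |
| $\log\chi+s$, with $s=o(\log\chi)$ | $\left(\frac{\log\chi}{s+1}\right)^{(1/2+o(1))\chi}$ |
| $\lceil c\log\chi\rceil$, with $c>1$ fixed | $2^{\Theta(\chi)}$ |

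Our contributions:

- We solve the problem in time $O^*(N)$, where $O^*$ hides a polynomial in the input length. For every $m$, this is at most $O^*(2^{O(\Delta\log\log\Delta)})$.
- Our main result rules out time $O^*(N^{1-\varepsilon})$ under the Strong Exponential Time Hypothesis (SETH). For $m=(1+o(1))\log\chi$ it holds on interval graphs with $\Delta\le4\chi$. For $\chi=2^m$ the weights can also be taken equal to $1$.
- For every $\log\chi\le m<\chi$, we construct a graph on $N^{o(1)}$ vertices for which every exact linear program has $N^{1-o(1)}$ inequalities. This bound is unconditional.

## 2 Minimum Cost Intervention Design

### 2.1 Relevant Graph Theory Concepts

We use the following standard facts [8]. Induced subgraphs of chordal graphs are chordal. The chromatic number of a chordal graph equals its clique number, and an optimal coloring can be found in polynomial time. There are at most $n$ maximal cliques, and they can be efficiently arranged in a *clique tree*, in which the cliques containing any one vertex form a subtree. Interval graphs are chordal. Logarithms are in base $2$.

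### 2.2 Graph Separating Systems and Levels

The undirected part of an essential graph is chordal, and every chordal graph arises in this way [15]. A nonadaptive design is certain to orient it exactly when the design is a graph separating system [11].

**Definition 1 (Minimum Cost Intervention Design).** The input is a chordal graph $G=(V,E)$, nonnegative integer weights $w_v$, and an integer $m\ge\log\chi$. A *graph separating system* is a list $I_1,\dots,I_m\subseteq V$, possibly with empty sets, such that every edge has exactly one endpoint in some $I_j$. We write $\mathrm{OPT}(w)$ for the least value of $\sum_j\sum_{v\in I_j}w_v$ over such systems.

Zero weights are only a convenience, since we can replace $w$ by $(mn+1)w+1$. The cost of a design is $\langle w,\ell\rangle$, where the *level* $\ell(v)$ is the number of interventions containing $v$. Put $b_i=\binom mi$.

**Definition 2 (Feasible Assignments and the State Count).** An assignment $\ell:V\to\{0,\dots,m\}$ is *feasible* if every clique has at most $b_i$ vertices of level $i$, for every $i$.

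Let $r$ be the least $i$ with $b_i\ge\chi$, or $r=m$ if there is no such $i$. The *state count* $N(m,\chi)$ is the number of vectors in $\{0,\dots,r\}^\chi$ in which each $i$ occurs at most $b_i$ times.

**Lemma 3.** *The feasible assignments are exactly the level assignments of graph separating systems, and a system can be recovered from its levels in polynomial time. If $\ell$ is feasible, so is $\min(\ell,r)$.*

*Proof.* Give each vertex its membership vector in $\{0,1\}^m$. The system is separating exactly when this is a proper coloring [2]. Only $b_i$ colors have $i$ ones, so feasibility is necessary.

Conversely, the vertices of level $i$ in a feasible assignment induce a chordal graph of clique number at most $b_i$. We color it optimally using vectors with $i$ ones. The last claim holds because $r=m$ or $b_r\ge\chi$. ∎

The problem is polynomial when $m\ge\chi$ [11], so we call $(m,\chi)$ *admissible* if $\log\chi\le m<\chi$. All asymptotic statements refer to admissible pairs with $\chi\to\infty$.

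## 3 Related Work

The problem is a special case of optimum cost chromatic partition, in which the colors have arbitrary costs. The hardness proof in [15] extends a reduction of Kroon et al. [13] for that problem. The exact algorithm quoted in [15] is due to Jansen [10]. It records a color for each vertex of a clique, so its exponent is at least of order $\chi\log\chi$.

Our algorithm records only levels. The same saving underlies the algorithm of Yannakakis and Gavril [19] for maximum $k$-colorable subgraphs, and Kocaoglu et al. [11] group colors by level in a heuristic. The algorithm is thus routine. Our contribution is the proof that it is optimal.

Lokshtanov, Marx, and Saurabh [16, 17] proved tight lower bounds for coloring on graphs of bounded treewidth. Lampis [14] determined the leading constant in the exponent when the number of colors is unbounded. We use their general approach of encoding groups of Boolean variables together. Their hard instances are not chordal, since chordal graphs are easy to color. Our view of an interval graph as a sequence of permutations comes from Garey, Johnson, Miller, and Papadimitriou [7].

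Kocaoglu et al. [11] reduce intervention design to describing a coloring polytope. Our upper bound for linear programs is the standard tree formulation, as in Kolman and Koutecký [12]. Faenza, Muñoz, and Pokutta [4] show that some $0/1$ sets require formulations of size exponential in the treewidth.

Our lower bound for linear programs combines our graph constructions with three known tools: the slack argument of Yannakakis [18], squared polynomials as in Fiorini et al. [5], and the modular polynomial method [6, 1]. We know of no earlier tight bound on the running time or formulation size for the problem of [11, 15].

## 4 Exact Algorithms for Minimum Cost Intervention Design

**Definition 4 (Linear Formulation).** A *linear formulation* for $(G,m)$ is a polyhedron $Q\subseteq\mathbb R^V\times\mathbb R^d$ such that
$$\min\{\langle w,z\rangle:(z,z')\in Q\}=\mathrm{OPT}(w)\qquad\text{for all real }w\ge0 .$$
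Its *size* is its number of inequalities. Equations and extra variables are free.

Any linear description of the convex hull of the proper colorings with colors $\{0,1\}^m$ gives such a formulation.

**Theorem 5.** *Minimum cost intervention design can be solved in time $O^*(N)$, and it has a linear formulation of size at most $nN$.*

To estimate $N$, put
$$s=m-\log\chi,\qquad \lambda=\sqrt{m/(s+1)}.$$
Note that $1\le\lambda\le\sqrt{\log\chi}$. Roughly, the $\chi$ cheapest colors are spread over $\lambda$ levels.

**Proposition 6.**

1. *For large $\chi$, we have $r=O(\log\chi)$ and $2^{\sqrt\chi}\le N\le(\log\chi)^{(1/2+o(1))\chi}$.*
2. *If $m=(1+o(1))\log\chi$, or equivalently $\lambda\to\infty$, then $N=\lambda^{(1+o(1))\chi}$.*
3. *Fix $c>1$. If $m\ge c\log\chi$, then $N=2^{O(\chi)}$. If $m=\lceil c\log\chi\rceil$, then $N=2^{\Theta(\chi)}$.*

Both statements are proved in Appendix A.

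## 5 Hardness of Exact Minimum Cost Intervention Design

SETH asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no $O(2^{(1-\delta)\nu})$-time algorithm. The weaker Exponential Time Hypothesis (ETH) excludes time $2^{o(\nu)}$ for 3-SAT [9].

We want the lower bound to hold separately for each way of choosing $m$. Call a family of admissible pairs *dense* if there is a constant $C$ such that, for every large $\nu$, a member with $\nu/C\le\log N\le\nu$ can be found in time $\mathrm{poly}(\nu)$. By Proposition 6, each of the following families is dense:
$$\chi=2^m,\qquad m=\lceil\log\chi+2\log\log\chi\rceil,\qquad m=\lceil c\log\chi\rceil\ \ (c>1\text{ rational}).$$

**Theorem 7.** *Assume SETH, and fix a dense family and $\varepsilon>0$. No algorithm computes $\mathrm{OPT}$ in time $O^*(N^{1-\varepsilon})$ on all instances with $(m,\chi)$ in the family.*

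*If $m=(1+o(1))\log\chi$ along the family, this holds for interval graphs with $\Delta\le4\chi$. For the family $\chi=2^m$, it holds for such graphs with unit weights.*

The hard interval instances for $k$-SAT have $\chi^{O(k)}$ vertices. The second family above therefore shows that time $(\log\chi)^{(1/2-o(1))\chi}$ is needed even when $m\ge\log\chi+\log\log n+5$, the range of the approximation guarantee in [15].

**Corollary 8.** *Under ETH, no algorithm runs in time $2^{o(\Delta\log\log\Delta)}\mathrm{poly}(n)$, even on interval graphs with unit weights.*

Since $\chi\le\Delta+1$, the optimal dependence on the degree is $2^{\Theta(\Delta\log\log\Delta)}$. We determine the leading constant only in terms of $\chi$.

**Theorem 9.** *For every admissible pair with $\chi$ large, there is a chordal graph with chromatic number $\chi$ and $N^{o(1)}$ vertices for which every linear formulation has size at least $N^{1-o(1)}$. If $m=(1+o(1))\log\chi$, it can be taken to be an interval graph with $\Delta\le4\chi$.*

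All three results follow from a graph whose weights can express any local objective on about $N$ points. Call $F:[R]^g\to\mathbb Z$ *$k$-local* if
$$F(x)=\sum_{J,p}c_{J,p}\,\mathbf 1[x_J=p],$$
where $J$ ranges over the $k$-subsets of $[g]$, $p$ ranges over $[R]^J$, and the coefficients are integers. There are at most $(gR)^k$ terms. Adding one number to all coefficients shifts $F$ by a constant, so we may give them all the same sign.

**Definition 10 (Encoder).** For a given $m$, a graph is an *$(R,g,k)$-encoder* if it has feasible assignments $\ell_x$, $x\in[R]^g$, with the following property. From any $k$-local $F$ we can compute, in polynomial time, weights $w$ and integers $\alpha>0$ and $\beta$ such that
$$\langle w,\ell_x\rangle=\alpha F(x)+\beta\ \text{ for all }x,\qquad \mathrm{OPT}(w)=\alpha\min F+\beta .$$

**Lemma 11.** *For admissible pairs there are $g,R\to\infty$ with $N^{1-o(1)}\le R^g\le N$ such that the following holds. For each $1\le k<g$, there is a chordal $(R,g,k)$-encoder with chromatic number $\chi$ and at most $(gR)^k2^{O(\log^2\chi)}$ vertices. It can be built in time polynomial in this bound.*

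**Lemma 12.** *If $m=(1+o(1))\log\chi$, the conclusion of Lemma 11 holds with $g,R\le\chi$ and with an interval graph that has $\Delta\le4\chi$ and at most $(gR)^k\chi^{O(1)}$ vertices.*

*If $\chi=2^m$, then from each $k$-local $F$ we can also build a unit-weight interval graph, with the same $\chi$ and degree bound, whose optimum is $\alpha\min F+\beta$ for known $\alpha>0$ and $\beta$. This takes time polynomial in $\chi$, $(gR)^k$, and $\max|c_{J,p}|$.*

We outline the proofs, which are in Appendices B and C. Both constructions split a clique into $g$ blocks and store $x_i$ as an arrangement of levels on block $i$. In a chordal graph, each term of $F$ can be evaluated on its own branch of the clique tree.

An interval graph has no branches, so the terms must be evaluated one after another without disturbing $x$. We do this with a probe that holds either the lowest or the highest level in use. A probe that alters the stored data ends with an intermediate level, and a linear penalty detects this. Appendix D derives the lower bounds from the two lemmas.

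# Appendix

## A Proof of the Upper Bounds and the Estimates on $N$

### A.1 Proof of Theorem 5

By Lemma 3, we may restrict the levels to $\{0,\dots,r\}$. A *state* of a maximal clique is a feasible assignment of these levels to it. Since $\sum_{i\le r}b_i\ge\chi$, every feasible partial assignment of a clique extends to a vector counted by $N$. So each clique has at most $N$ states, and depth-first search lists them with polynomial delay.

Root a clique tree. For each clique $K$ and each state, we compute the cheapest extension to the subtree below $K$. A child $K'$ contributes its least value among the states that agree on $K\cap K'$, minus the cost of $K\cap K'$. Sorting the states by their restrictions gives total time $O^*(N)$.

For the formulation, take a probability distribution on the states of each maximal clique. Require adjacent cliques to have equal marginals on their intersection, and let $z_v$ be the expected level of $v$. Sampling down the tree shows that $z$ is a convex combination of feasible assignments. Conversely, every feasible $\ell\le r$ occurs as some $z$. The only inequalities are at most $nN$ nonnegativity constraints. ∎

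### A.2 Blocks of Distinct Levels

Hoeffding's inequality states that $\sum_{i\le m/2-d}b_i\le2^me^{-2d^2/m}$ for $d\ge0$. Since $\chi=2^{m-s}$, it gives
$$\sum_{i\le j}b_i\ge\chi\quad\Longrightarrow\quad m/2-j\le\sqrt{sm}\le m/\lambda. \tag{1}$$

Let $0=a_1<a_2\le\dots\le a_\chi=h$ be the Hamming weights of the $\chi$ lightest vectors in $\{0,1\}^m$. We have $h\le r$, so every rearrangement of $a$ is counted by $N$.

**Lemma 13.** *If $\lambda\to\infty$, there are disjoint sets $B_1,\dots,B_g\subseteq[\chi]$ of a common size $L$ such that, on each set, the values $a_u$ are distinct and lie strictly between $0$ and $h$. Moreover $g,L\to\infty$, $L!\le\chi$, and $\lambda^{(1-o(1))\chi}\le(L!)^g\le N$.*

*Proof.* Let $q=\min(h,\lfloor m/2\rfloor)$. No value occurs in $a$ more than $b_q$ times, and $\sum_{i<q}b_i\le\chi$. By (1), $q\ge m/2-m/\lambda$. Also $\lambda\le m/\lambda$. Hence for $q-\lambda<i\le q$,
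$$\frac{b_{i-1}}{b_i}=\frac{i}{m-i+1}\ge\frac{m/2-2m/\lambda}{m/2+3m/\lambda}\ge1-\frac{10}\lambda .$$
Each of the $\lfloor\lambda\rfloor$ levels just below $q$ therefore has $\Omega(b_q)$ colors. It follows that $b_q\le C_0\chi/\lambda$ for an absolute constant $C_0\ge1$.

Put $g=\lceil C_0\chi/\lambda\rceil$, $L=\lfloor\chi/g\rfloor-2$, and
$$B_i=\{1+i+jg:0\le j<L\}.$$
All these indices lie in $[2,\chi-g]$. Since $a$ is sorted and no value occurs more than $g$ times, the values on each $B_i$ are as claimed.

We have $L=\Theta(\lambda)$, $L\le\sqrt m$, and $gL=(1-o(1))\chi$. Thus $L!\le m^{\sqrt m}\le\chi$ and $(L!)^g\ge(L/e)^{gL}=\lambda^{(1-o(1))\chi}$. Permuting values within the sets gives $(L!)^g$ distinct rearrangements of $a$, so $(L!)^g\le N$. ∎

### A.3 Proof of Proposition 6

**Upper bound when $s\le\log^2m$.** By Hoeffding's inequality, the levels farther than $\sqrt m\log m$ from $m/2$ have at most $2^{m+1}e^{-2\log^2m}\le\chi/m$ colors in total. Choosing first which coordinates receive such levels gives
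$$N\le2^\chi(m+1)^{\chi/m}(2\sqrt m\log m+1)^\chi=\lambda^{(1+o(1))\chi}.$$

**Upper bound when $s>\log^2m$.** Here $b_{\lfloor m/2\rfloor}\ge2^m/(m+1)\ge2^{s/2}\chi$. So $r\le m/2$, $b_r\ge\chi$, and $b_{r-1}/b_{\lfloor m/2\rfloor}\le2^{-s/2}$.

The last quotient is the product of the ratios $b_{i-1}/b_i$ for $r\le i\le m/2$. By (1), there are at most $2m/\lambda$ of them. The ratios increase with $i$, so each ratio with $i\le r$ is at most $2^{-s\lambda/(4m)}\le2^{-1/(8\lambda)}$. Therefore
$$b_{r-j}\le\chi\,2^{-(j-1)/(8\lambda)}\qquad(1\le j\le r).$$
With $j_0=\lceil24\lambda\log(2\lambda)\rceil$, every vector $\ell$ counted by $N$ satisfies
$$\sum_u(r-\ell_u)\le j_0\chi+\chi\sum_{j>j_0}j\,2^{-(j-1)/(8\lambda)}\le D\chi$$
for an integer $D=O(\lambda\log(2\lambda))$. Hence
$$N\le\binom{(D+1)\chi}{\chi}\le(e(D+1))^\chi .$$

These two cases give all the stated upper bounds on $N$, because $\lambda\le\sqrt{\log\chi}$ always and $\lambda=O(1)$ in part 3.

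**Lower bounds and the bound on $r$.** Part 2 follows from Lemma 13. For the other parts, give disjoint pairs of coordinates the levels $j-1$ and $j$ in either order, and extend. This shows that
$$\log N\ge\min(b_{j-1},b_j,\lfloor\chi/2\rfloor)\qquad(1\le j\le r). \tag{2}$$

Suppose $b_r\ge\chi$. Then $2\le r\le m/2$ and $2^{r-1}\le b_{r-1}<\chi$, so $r=O(\log\chi)$. Also $b_{r-1}\ge\max(m,\chi/m)\ge\sqrt\chi$, and we apply (2) with $j=r$.

Otherwise $2^m\le(m+1)\chi\le\chi^2$, so $r=m\le2\log\chi$. Now (2) with $j=\lfloor m/2\rfloor$ gives $\log N=\Omega(\chi/\log\chi)$. This completes part 1.

If $m=\lceil c\log\chi\rceil$, then $b_r\ge\chi=2^{\Omega(m)}$, which forces $r=\Omega(m)$. So $b_{r-1}\ge rb_r/m=\Omega(\chi)$, and (2) completes part 3. ∎

## B Proof of Lemma 11: Encoding in Chordal Graphs

### B.1 Choice of Parameters

Let $(\kappa_0,\dots,\kappa_r)$ be the most frequent vector of level counts among the $N$ vectors of Definition 2. It can be found by trying at most $(\chi+1)^{r+1}$ candidates. Put
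$$g=\lceil\log\chi\rceil,\qquad t_i=\lfloor\kappa_i/g\rfloor,\qquad \sigma=\sum_it_i,\qquad R=\frac{\sigma!}{\prod_it_i!}.$$
A *pattern* is a vector of length $\sigma$ with level counts $t$. We identify the patterns with $[R]$. Any concatenation of $g$ patterns extends to a vector with counts $\kappa$, so $R^g\le N$.

Let $H$ be the entropy of $t/\sigma$. The standard bounds on multinomial coefficients [3] give
$$\frac{(g\sigma)!}{\prod_i(gt_i)!}\le2^{g\sigma H},\qquad R\ge\frac{2^{\sigma H}}{(\sigma+1)^{r+1}} .$$
Since $\chi-g\sigma\le g(r+1)$, we obtain
$$N\le(\chi+1)^{r+1}\frac{\chi!}{\prod_i\kappa_i!}\le(\chi+1)^{(g+1)(r+1)}\frac{(g\sigma)!}{\prod_i(gt_i)!}\le(\chi+1)^{(2g+1)(r+1)}R^g .$$
By Proposition 6, the factor in front of $R^g$ is $2^{O(\log^3\chi)}=N^{o(1)}$. Thus $R^g\ge N^{1-o(1)}$ and $R\to\infty$.

### B.2 The Graph

To *attach* a clique to an existing clique $S$, we add new vertices adjacent to each other and to all of $S$. This preserves chordality, and every new clique lies in the union of $S$ and the new vertices. We use three gadgets.

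- **Pinning $v$ at $j<r$.** For each $i<j$, attach a $b_i$-clique to $\{v\}$ and pin each of its vertices at $i$. Including $v$, this uses $\prod_{i<j}(1+b_i)\le\chi^r$ vertices.
- **Guarding a nonempty clique $S$ at $j<r$.** Attach to $S$ a clique of $\max(0,b_j+1-|S|)$ vertices and pin them at $j$. If they do have level $j$, then feasibility prevents all of $S$ from having level $j$.
- **Imposing counts $(t'_0,\dots,t'_r)$ on a clique $B$.** For each $j<r$, guard every $(t'_j+1)$-subset of $B$ at $j$.

Start with a $\chi$-clique $K$ containing disjoint blocks $B_1,\dots,B_g$ of size $\sigma$, and impose $t$ on each block. For each pair $(J,p)$, let $U=\bigcup_{i\in J}B_i$ and regard $p$ as a map $U\to\{0,\dots,r\}$. Then do the following.

1. Attach one vertex $y$ to $U$, and attach an $(r-1)$-clique to $\{y\}$. Call these $r$ new vertices $Y_{J,p}$.
2. Impose the counts $(1,\dots,1,0)$ on $Y_{J,p}$.
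3. For each $j<r$, guard $p^{-1}(j)\cup\{y\}$ at $j$.

All cliques have size at most $\chi$, because $b_j<\chi$ for $j<r$, $k<g$, and $r\le m<\chi$. Since $\binom{\sigma}{t_j+1}\le\sigma R$, there are at most $gr\sigma R+(gR)^kr^3$ guards. Each adds at most $\chi^{r+1}$ vertices, which gives the size bound.

### B.3 The Assignments $\ell_x$

Give every pinned vertex the level at which it is pinned. Give $B_i$ the pattern $x_i$, and complete $K$ so that its counts are $\kappa$. On $Y_{J,p}$ there are two cases.

- If $x_J\ne p$, some $u\in U$ has $p(u)=j<r$ and $\ell_x(u)\ne j$, because the two maps on $U$ differ but have the same counts. Give $y$ level $j$. Give the rest of $Y_{J,p}$ the other levels below $r$, once each.
- If $x_J=p$, give $y$ level $r$, and give the rest of $Y_{J,p}$ the levels $0,\dots,r-2$.

The total level of $Y_{J,p}$ is $\binom r2+\mathbf 1[x_J=p]$.

We check feasibility. It is clear on $K$, on each $Y_{J,p}$, and on the cliques created by pinning. On $U\cup\{y\}$, level $i$ occurs at most $kt_i+1\le\max(1,gt_i)\le b_i$ times. Finally, each set $S$ guarded at $j$ lies in one of these cliques and has a vertex whose level is not $j$. So the clique of its guard is feasible too.

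### B.4 The Weights

Assume all $c_{J,p}\ge0$. We define linear forms in $\ell$:

- for $j<r$, $\Phi_j$ is the total level of the vertices pinned at $j$;
- $\Phi_r$ is the total level of the blocks;
- $\Phi_{r+1}=\sum_{J,p}c_{J,p}\sum_{v\in Y_{J,p}}\ell(v)$.

For $\ell\le r$, each form is a nonnegative integer below $W=1+rn(1+\max c_{J,p})$. Define $w$ by
$$\langle w,\ell\rangle=\sum_{j=0}^{r+1}W^{r+1-j}\Phi_j(\ell).$$
Then $\langle w,\ell_x\rangle=F(x)+\beta$ for a known $\beta$.

Take an optimal assignment $\ell\le r$. It minimizes $(\Phi_0,\dots,\Phi_{r+1})$ lexicographically. Suppose that, for all $i<j$, the vertices pinned at $i$ have level $i$. A vertex pinned at $j$ then has level at least $j$, since its attached cliques fill all lower levels. The assignments $\ell_x$ attain equality, so $\ell$ must as well. By induction, all pinned vertices have their intended levels.

The guards now ensure that each block has at most $t_j$ vertices of each level $j<r$. The total level of a block $B$ is
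$$r\sigma-\sum_{j<r}(r-j)\,|B\cap\ell^{-1}(j)| .$$
This is at least the total level of a pattern, with equality only if $B$ carries a pattern. Since $\ell$ minimizes $\Phi_r$, the blocks carry some $x\in[R]^g$.

In the same way, $Y_{J,p}$ has total level at least $\binom r2$, with equality only if it avoids level $r$. If $x_J=p$, the guards of step 3 force $\ell(y)=r$. Hence $\Phi_{r+1}(\ell)\ge\Phi_{r+1}(\ell_x)$, and $\ell_x$ is optimal. This proves the lemma with $\alpha=1$. ∎

## C Proof of Lemma 12: Encoding in Interval Graphs

### C.1 Register Programs

Consider $\chi$ registers whose contents $X=(X_1,\dots,X_\chi)$ are a rearrangement of the vector $a$ from Appendix A.2. A *program* is a sequence of instructions of two kinds:

- $\mathrm{mix}(S)$ permutes the contents of the registers in $S$ arbitrarily;
- $\mathrm{pay}(f)$ charges $f(X)=\sum_uf_uX_u$, where the $f_u$ are integers.

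A *run* chooses the initial rearrangement and all the permutations. Its cost is the sum of its payments.

**Lemma 14.** *A program with $T$ mixes can be converted in polynomial time into a positively weighted interval graph with $(T+1)\chi$ vertices, chromatic number $\chi$, and $\Delta\le4\chi$. Each run gives a feasible assignment of the same cost, up to a fixed known constant, and one of these assignments is optimal. The graph and the assignments do not depend on the payments.*

*If $\chi=2^m$, there is also a unit-weight interval graph, with the same $\chi$ and degree bound, whose optimum is the least cost of a run plus a known constant. It can be built in time polynomial in $\chi$, the length of the program, and the sum of the absolute values of its coefficients.*

*Proof.* Follow each $\mathrm{mix}(S)$ by $\mathrm{mix}(\{u\})$ for every $u\notin S$, one at a time. Call this sequence a *round*. It has the same effect as $\mathrm{mix}(S)$.

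Number all the resulting mixes $1,\dots,T'$. For each register, cut $[0,T'+1)$ into half-open intervals at the times when that register is mixed. Take the intersection graph of all these intervals.

The intervals containing an integer time $t$ form a $\chi$-clique $K_t$, and every clique lies in some $K_t$. Each round starts one interval per register, and we count the initial intervals as round $0$. An interval meets only intervals started in its own round or an adjacent round, so $\Delta<3\chi$.

A run labels each interval with the content of its register. This gives exactly the assignments in which every $K_t$ carries a rearrangement of $a$, since $K_{t-1}$ and $K_t$ share all intervals outside the mixed registers. Let $A=\sum_ua_u$. Any other feasible assignment has total level at least $A$ on every $K_t$, and at least $A+1$ on some $K_t$.

For a payment $f$ made between times $t$ and $t+1$, add $f_u$ to the weight of the interval of register $u$ in $K_t$. Let $\Lambda$ be $1$ plus $m$ times the sum of the absolute values of all coefficients. For each $t$, add $\Lambda$ to the weight of every member of $K_t$.

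The weights are now positive. The payment terms of any two assignments differ by less than $\Lambda$, so every optimal assignment comes from a run. The additive constant is $\Lambda A(T'+1)$.

If $\chi=2^m$, every feasible assignment comes from a run, so $\Lambda$ is not needed. Make all coefficients nonnegative by adding multiples of the constant form $\sum_uX_u$. Replace $\mathrm{pay}(f)$ by $f_u$ copies, for each $u$, of the following extended round: mix every register on its own, and then mix $\{u\}$ once more.

The intervals started in an ordinary round have total level $A$. Those started in an extended round have total level $A+X_u$. Unit weights therefore reproduce the payments up to a known constant, and $\Delta<3(\chi+1)$. ∎

### C.2 The Program

Take the blocks $B_1,\dots,B_g$ of Lemma 13 and put $R=L!$. By Lemma 13 and Proposition 6, $N^{1-o(1)}\le R^g\le N$. For each block, identify $[R]$ with the orderings of its values. After shifting and renaming the coefficients, write
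$$F(x)=-\sum_{J,p}c_{J,p}\mathbf 1[x_J=p],\qquad c_{J,p}\ge0 .$$

We use two special payments:

- "Require $X=a$" means $\mathrm{pay}(-\Gamma\langle a,X\rangle)$.
- "Require $X_1=0$ and $X_\chi=h$" means $\mathrm{pay}(\Gamma(X_1-X_\chi))$.

Each attains its minimum over the rearrangements of $a$ exactly when its requirement holds, and is otherwise larger by at least $\Gamma$. Let $\Gamma$ be $1$ plus $m$ times the sum of the absolute values of the coefficients of all other payments.

The program first requires $X=a$ and mixes each block. It then performs one *test* for each pair $(J,p)$. Let $U=\bigcup_{i\in J}B_i$, regard $p$ as a vector of levels indexed by $U$, and put
$$c=c_{J,p},\qquad \theta=1+\sum_{u\in U}(h-p_u)p_u .$$
Register $1$ is the probe. The test has three steps.

1. $\mathrm{mix}(\{1,\chi\})$; $\mathrm{pay}(-c\theta X_1)$.
2. For each $u\in U$ in turn: $\mathrm{mix}(\{1,u\})$; $\mathrm{pay}(ch(h-p_u)X_1)$; $\mathrm{mix}(\{1,u\})$.
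3. $\mathrm{mix}(\{1,\chi\})$; require $X_1=0$ and $X_\chi=h$.

The run that starts at $a$ and moves nothing meets every requirement. By the choice of $\Gamma$, every optimal run meets them too. We consider only such runs. Let $x\in[R]^g$ describe the blocks after their initial mixes.

### C.3 Tests Preserve the Data

We claim that each iteration of step 2 ends with the contents with which it began.

By induction over the tests, a test starts with $X_1=0$, $X_\chi=h$, and values strictly between $0$ and $h$ in the blocks. After step 1, the probe holds some $\eta\in\{0,h\}$.

Suppose some iteration ends with its two values exchanged, and take the first one. The probe now holds a value strictly between $0$ and $h$. In the rest of step 2, it is mixed only with block registers not yet touched in this test, and these also hold such values. So the probe enters step 3 holding neither $0$ nor $h$, and the requirement fails. This proves the claim. In particular, every test sees the same $x$.

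### C.4 The Cost of a Test

Let $\xi$ be the vector of levels that $x$ places on $U$. The coefficients in step 2 are nonnegative, so it is best to have $X_1=\min(\eta,\xi_u)$ at the payment for $u$.

If $\eta=0$, the test then costs $0$, apart from the constant paid for its requirement. If $\eta=h$, it costs
$$ch\Big(\sum_{u\in U}(h-p_u)\xi_u-\theta\Big)=ch\big(\langle p,p\rangle-\langle p,\xi\rangle-1\big)=ch\Big(\tfrac12\|\xi-p\|^2-1\Big).$$
Here we used that $\xi$ is a rearrangement of $p$, so the two vectors have the same sum and the same norm.

The last expression equals $-ch$ if $\xi=p$. Otherwise it is nonnegative, because the two integer vectors differ in at least two coordinates. Thus the least cost of the test is $-ch\,\mathbf 1[x_J=p]$.

This cost is attained by choosing $\eta=h$ exactly when $x_J=p$, and placing the smaller value in the probe at each payment of step 2. The resulting run depends only on $x$, and it costs $hF(x)$ plus a known constant. Let $\ell_x$ be its assignment.

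The program has at most $g+(gR)^k(2\chi+2)$ mixes, and they do not depend on $F$. Its coefficients are bounded by a polynomial in $\chi$, $(gR)^k$, and $\max c_{J,p}$. Lemma 14 now gives both parts of Lemma 12, with $\alpha=h$. ∎

## D Proof of the Lower Bounds

### D.1 Proof of Theorem 7

Suppose the algorithm exists. Fix $k$, and take a $k$-CNF formula on $\nu$ variables without repeated clauses. Choose a pair in the family with $\nu/C\le\log N\le\nu$. Apply Lemma 11, or the appropriate part of Lemma 12.

Let $d=\lfloor\log R\rfloor$. Since $R\to\infty$, we have $gd=(1-o(1))\log N$. Also $gd\le\nu$. Form $g$ groups of $d$ variables, and fix a surjection $[R]\to\{0,1\}^d$.

Enumerate the assignments of the other $\nu-gd$ variables. For each one, the number of violated clauses is a $k$-local function $F$ on $[R]^g$, with coefficients at most $\nu^{O(k)}$. One call to the algorithm finds $\min F$. The formula is satisfiable exactly when one of these minima is $0$.

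We have $g\le\chi$, $R\le N^{1/g}$, and $N\ge2^{\sqrt\chi}$. So each instance has length $N^{o(1)}$ and is built in time $N^{o(1)}$. For large $\nu$, the total time is
$$2^{\nu-gd}N^{1-\varepsilon+o(1)}=2^\nu N^{-\varepsilon+o(1)}\le2^{(1-\varepsilon/(2C))\nu},$$
where we assume $\varepsilon<1$ without loss of generality. The saving does not depend on $k$, which contradicts SETH. ∎

### D.2 Proof of Corollary 8

Take $k=3$, and choose the least $\chi=2^m$ for which the parameters of Lemma 12 satisfy $gd\ge\nu$. Since $gd=(1/2+o(1))\chi\log\log\chi$, we have $\chi\log\log\chi=O(\nu)$.

All variables now fit into the groups. Satisfiability is therefore decided by one unit-weight interval instance of size $\mathrm{poly}(\nu)$ with $\Delta\le4\chi$. The supposed algorithm would solve it in time $2^{o(\nu)}$. ∎

### D.3 Proof of Theorem 9

Take $g$ and $R$ from Lemma 11, or from Lemma 12 for the interval case. Choose a prime $q\in[\sqrt g,2\sqrt g]$, put $k=2\lfloor g/q\rfloor$, and let $G$ be the $(R,g,k)$-encoder. Since $g\to\infty$,
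$$(gR+1)^{2\sqrt g}=(R^g)^{o(1)}=N^{o(1)}. \tag{3}$$
As $k\le2\sqrt g$, the graph has $n=N^{o(1)}$ vertices.

Write $\mathrm{dist}$ for Hamming distance on $[R]^g$. For each $y\in[R]^g$, define
$$F_y(x)=\prod_{j=1}^{\lfloor g/q\rfloor}\big(\mathrm{dist}(x,y)-jq\big)^2 .$$
This is an integer polynomial of degree at most $k$ in the indicators $\mathbf 1[x_i=y_i]$, so it is $k$-local. It is nonnegative, and it vanishes exactly when $\mathrm{dist}(x,y)$ is a positive multiple of $q$. In particular $\min F_y=0$. The corresponding weights $w_y$ therefore satisfy
$$\langle w_y,\ell_x\rangle-\mathrm{OPT}(w_y)=\alpha_yF_y(x),\qquad\alpha_y>0 .$$

Consider a formulation of size $M$. Introduce new variables $\tilde z\ge z$ and use them in the objective. This gives a formulation $Q$ of size $M+n$ whose projection onto $\tilde z$ is closed upward.

This projection contains every $\ell_x$. Otherwise a separating hyperplane would give some $w\ge0$ whose minimum over $Q$ exceeds $\langle w,\ell_x\rangle\ge\mathrm{OPT}(w)$. For each $x$, fix a point $\zeta_x\in Q$ that projects to $\ell_x$.

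Let $\psi_i$ be the slack of the $i$th inequality of $Q$. By linear programming duality, there are multipliers $\mu_{y,i}\ge0$ such that $\langle w_y,\tilde z\rangle-\mathrm{OPT}(w_y)=\sum_i\mu_{y,i}\psi_i$ throughout $Q$. Hence
$$\alpha_yF_y(x)=\sum_{i=1}^{M+n}\mu_{y,i}\,\psi_i(\zeta_x). \tag{4}$$
Since $F_x(x)>0$, the sets
$$A_i=\{x:\mu_{x,i}>0\text{ and }\psi_i(\zeta_x)>0\}$$
cover $[R]^g$. For distinct $x,y\in A_i$, equation (4) gives $F_y(x)>0$, so $q$ does not divide $\mathrm{dist}(x,y)$.

For $y\in A_i$, consider the function $x\mapsto1-\mathrm{dist}(x,y)^{q-1}$ over $\mathbb F_q$. It equals $1$ at $y$ and $0$ at every other point of $A_i$, so these functions are linearly independent. Each is a polynomial of degree less than $q$ in the $gR$ indicators $\mathbf 1[x_j=\rho]$, where $j\in[g]$ and $\rho\in[R]$. Thus $|A_i|\le(gR+1)^q$, and (3) gives
$$M\ge\frac{R^g}{(gR+1)^q}-n\ge N^{1-o(1)} .\qquad∎$$
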